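# Minimal Exploration of Restless Bandits: Exact Limits on Slowly Growing Almost Sure Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cowan and Katehakis showed that the pseudo-regret of a bandit policy can be held almost surely to the order of any slowly increasing function $g$. They need only the strong law of large numbers and, for remainder terms, the law of the iterated logarithm. We determine exactly how much of this survives when the bandits are restless, so that the same laws hold along calendar time. Under the law of the iterated logarithm, some policy has almost sure regret $O(g(n))$ on every instance if and only if $\sum g(n)^2/(n^2\ln\ln n)=\infty$. If all bandits share one noise sequence, the summand gains a factor $(\ln n)^3$. In that case $\sqrt n/(\ln n)^2$ is attainable and $\sqrt n/(\ln n)^{2+\epsilon}$ is not. We also give exact tests for remainder terms, for nonnegative rewards, and for the strong law alone. The lower bounds apply to every randomized policy.

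**Keywords:** Restless Bandits, Almost Sure Regret, Forced Exploration, Law of the Iterated Logarithm, Integral Tests

## 1 Introduction and Summary

At each time $t=1,2,\dots$ a controller samples one of $K\ge2$ bandits, denoted $\pi(t)$. Bandit $i$ has a sequence of real random rewards $Y^i_1,Y^i_2,\dots$ and a long-run mean $\mu_i$. A single bandit $i^*$ attains the largest mean $\mu^*$. Let $T^i(n)$ count the samples of bandit $i$ up to time $n$, and put $\Delta_i=\mu^*-\mu_i$ and $S_\Delta=\sum_i\Delta_i$. The pseudo-regret is
$$\tilde R(n)=\sum_i\Delta_iT^i(n).$$

Write $W^i_n=\sum_{t\le n}(Y^i_t-\mu_i)$. We consider two hypotheses, each required almost surely for every $i$:
$$W^i_n/n\to0,\tag{S}$$
$$\limsup_n\ \pm W^i_n\big/\sqrt{2n\ln\ln n}=\sigma_i<\infty.\tag{L}$$

Cowan and Katehakis [4] study *rested* bandits, for which the $k$-th sample of bandit $i$ pays $Y^i_k$. For every unbounded, increasing, concave, differentiable, sub-linear $g>0$, their $g$-Forcing policy has $\tilde R(n)=S_\Delta g(n)+O(1)$ almost surely. For $g=o(n^{2/3})$, their index policy has $\tilde R=(K-1)g+O(\sqrt{g\ln\ln g})$. In their Section 5 they point out that the proofs use only (S) and (L). The rewards may be dependent, and their distributions may change with time.

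Here we keep these hypotheses and let the bandits be *restless*: a sample of bandit $i$ at time $t$ pays $Y^i_t$. For i.i.d. rewards the two models are equivalent. Under (S) or (L) alone they are very different, and we find the exact set of attainable rates for three classes of instances. For example, under (L), almost sure regret of order $\sqrt n/(\ln n)^\alpha$ is attainable

- for general rewards if and only if $\alpha\le1/2$ (Theorem 1);
- for nonnegative rewards if and only if $\alpha\le1$ (Theorem 2);
- for *shared noise*, $Y^i_t=\mu_i+Z_t$, if and only if $\alpha\le2$ (Theorem 3).

Theorem 1 also determines which remainder terms are possible.

The main result is Theorem 3. Cowan and Katehakis caution that pseudo-regret can lose its meaning outside the i.i.d. setting. With shared noise it does not, because $i^*$ beats bandit $i$ by exactly $\Delta_i$ at every time, and $\tilde R(n)$ is the reward actually lost. The policy that attains the threshold does not compare sample means. It places one short run of exploration at a random position and compares maxima of the cumulative reward on many time scales.

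The instances in the lower bounds have variances that are unbounded in $t$, and Section 5 shows that this is necessary. Unbounded variance is no obstacle in the rested model, where [4] gives arbitrarily slow regret for the same reward sequences.

## 2 Related Literature

Sparse forced sampling goes back to Robbins [14]. Lai and Robbins [12] proved the logarithmic lower bound on expected regret. Fan and Glynn [7] give strong laws for the regret of standard policies, and Vakili, Liu and Zhao [15] analyze deterministic exploration schedules. These results concern i.i.d. rewards.

For restless bandits, logarithmic expected regret against the best bandit is known for Markov rewards [8, 13], and Grünewälder and Khaleghi [9] treat stationary mixing rewards. Arbitrary bounded rewards allow expected regret of order $\sqrt n$ [1]. Bounded shared noise is covered by the stochastically constrained model, in which logarithmic expected regret is possible [16]. It is also a case of the semiparametric model of Krishnamurthy, Wu and Syrgkanis [11], who observed that deterministic policies fail there. We know of no earlier characterization of almost sure regret for restless bandits under (S) or (L) alone.

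The noise in our lower bounds adapts the binary tree mechanism for private counting, due to Dwork, Naor, Pitassi and Rothblum [6] and to Chan, Shi and Song [3]. The cube in Theorem 3 corresponds to the $(\log n)^{3/2}$ error of its Gaussian version. Bairaktari and Larsen [2] prove a matching lower bound for private counting. We cite that preprint from memory and use nothing from it, but we claim no priority for the idea of following the extremes of an error sequence down a random branch of a tree. Lemma 3 is a standard Hellinger argument in the manner of Kabanov, Liptser and Shiryaev [10].

## 3 Main Theorems

Fix one of the two hypotheses, and set
$$h(n)=n\ \text{ under (S)},\qquad h(n)=\sqrt{n\ln\ln n}\ \text{ under (L)}.$$
An *instance* is a restless reward process that satisfies the chosen hypothesis and has a unique optimal bandit. A policy may use its past observations and a random seed independent of the rewards.

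Throughout, $g:[0,\infty)\to[1,\infty)$ is unbounded, increasing, concave and sub-linear. A *remainder* is a nondecreasing function $\rho$ with $1\le\rho\le g$ and $\rho/g$ nonincreasing. Examples are $1$, $\sqrt{g\ln\ln g}$ and $g$. Explicit formulas and series are understood for large $n$.

**Definition 1.** As in [4], a policy is *$g$-good* on a class if each instance in the class has a constant $C$ with $\limsup_n\tilde R(n)/g(n)\le C$ a.s. It is *$(g,\rho)$-good* if each instance has a constant $C\ge0$ with $\tilde R(n)=Cg(n)+O(\rho(n))$ a.s. Implied constants may be random.

**Theorem 1.** *On the class of all instances, a $(g,\rho)$-good policy exists if and only if*
$$\sum_n\frac{g(n)\rho(n)}{n\,h(n)^2}=\infty,$$
*and then one may take $C=S_\Delta$. A $g$-good policy exists if and only if this holds with $\rho=g$.*

**Theorem 2.** *On the instances with nonnegative rewards, a $g$-good policy exists if and only if*
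$$\sum_n\frac{g(n)}{n\,h(n)}=\infty,$$
*and then $\tilde R(n)=S_\Delta g(n)+O(1)$ a.s. is attainable.*

**Theorem 3.** *On the instances with shared noise, a $g$-good policy exists if and only if*
$$\sum_n\frac{g(n)^2}{n\,h(n)^2}\Big(\ln\frac n{g(n)}\Big)^3=\infty.$$

**Remark 1.** Under (L), the logarithm in Theorem 3 may be replaced by $\ln n$. If $g(n)>n^{2/3}$ infinitely often, both series diverge. Otherwise the two logarithms are comparable.

We call the times in $[2^m,2^{m+1})$ *epoch $m$*. Put $g_m=g(2^m)$, $\rho_m=\rho(2^m)$ and
$$J_m=\max\{2,\lfloor\log_4(2^{m-1}/g_m)\rfloor\}.$$
Let $h_m=2^m$ under (S) and $h_m=\sqrt{2^m\ln(m+2)}$ under (L). Then $g_{m+1}\le2g_m$, $h_{m+1}^2\ge2h_m^2$, $J_m\le J_{m+1}\le J_m+1$ and $J_m\to\infty$. The three series converge or diverge with $\sum_m y_m$, where, respectively,
$$y_m=\frac{g_m\rho_m}{h_m^2},\qquad y_m=\frac{g_m}{h_m},\qquad y_m=\frac{g_m^2J_m^3}{h_m^2}.$$

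On every instance (S) holds, and there is almost surely a finite $\Gamma$ such that
$$|W^i_t|\le\Gamma h_m\qquad\text{for all }i,\ m\text{ and }t<2^{m+1}.\tag{1}$$
Since the slope of $g$ tends to zero, for each $c>0$ there is a constant $C_c$ with
$$g(n)-g(u)\le c(n-u)+C_c\qquad(0\le u\le n).\tag{2}$$

Call epoch $m$ *active* if $g_{m+2}\ge\frac98g_{m+1}$. By concavity,
$$m\text{ active}\ \Longrightarrow\ g\text{ has slope at least }2^{-m}g_m/16\text{ on }[0,2^{m+1}].\tag{3}$$

**Lemma 1.** *If $\sum_m y_m=\infty$, then the sum over active epochs is also infinite.*

*Proof.* In all three cases $y_{m+1}\le7y_m$, and $y_{m+2}\le\frac45y_{m+1}$ for all large inactive $m$. Hence
$$y_{m+2}\le\tfrac45y_{m+1}+49\,y_m\mathbf 1\{m\text{ active}\}$$
for large $m$. If the last terms were summable, summing this inequality would bound the partial sums of $y_m$. ∎

### 3.1 A Class of Block-Forcing Policies

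For large $m$, let $q_m$ be the largest power of two not exceeding $g_m/16$. Let $\ell_m$ be the largest power of two not exceeding $\min(q_m,\rho_m)$. Then $q_m\ge g_m/32$ and $\ell_m\ge\rho_m/32$.

> **Block-Forcing policy.** Cut each sufficiently late active epoch $m$ into $q_m/\ell_m$ equal windows, and cut each window into blocks of $\ell_m$ consecutive times. Independently in each window, assign $K$ distinct, uniformly random blocks to the $K$ bandits. Sample each bandit throughout its block. These are the *test samples*.
>
> Let $\bar Y^i_m$ be the average of the test rewards of bandit $i$ in epoch $m$. Let $\hat\mu_i$ be the average of the completed $\bar Y^i_m$ with weights $y_m$, or $0$ if there are none.
>
> At any other time $t+1$, *force* a least-sampled bandit if $\min_iT^i(t)<g(t)$. Otherwise sample a bandit with the largest $\hat\mu_i$.

The last rule is the $g$-Forcing rule of [4], applied to a different estimator.

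**Proposition 1.** *Suppose the series of Theorem 1 diverges. Alternatively, suppose the series of Theorem 2 diverges, the rewards are nonnegative, and $\rho=1$. Then the Block-Forcing policy almost surely satisfies*
$$|T^i(n)-g(n)|\le2\rho(n)+O(1)\qquad(i\ne i^*).$$

The proof is in Appendix A.

### 3.2 A Class of Nested-Interval Policies

Now let the noise be shared. For large active $m$, put
$$d_m=\big\lfloor\min(g_m,\ h_mJ_m^{-3/2})\big\rfloor,\qquad\kappa_m=d_mJ_m/h_m,\qquad w_m=J_m\kappa_m^2.$$
Then $\kappa_m\le1$, $\frac14\min(1,y_m)\le w_m\le1$ and $4^{J_m}d_m\le2^{m-1}$. Let $\phi(x)=\operatorname{sgn}(x)(1-e^{-|x|})$.

> **Comparison of a leader $b$ with a challenger $i$ in epoch $m$.** Write $J=J_m$. Let $t_0$ be the last time in the first half of the epoch, and let $A_0=(t_0,\,t_0+4^Jd_m]$.
>
> 1. Before the epoch, for $j=1,\dots,J$, cut $A_{j-1}$ into four equal quarters, numbered from the left. Draw $c_j\in\{2,3\}$ and $\eta_j\in\{-1,1\}$ uniformly and independently. Let $B_j$ be quarter $c_j$, and let $A_j$ be quarter $c_j-\eta_j$.
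> 2. Sample $i$ at the $d_m$ times in $A_J$. Sample $b$ during the rest of the epoch.
> 3. Let $\hat\mu$ be the average reward in the first half of the epoch. Compute
> $$\hat M_j=\max_{t\in B_j}\sum_{t_0<u\le t}\big(Y^{\pi(u)}_u-\hat\mu\big),\qquad D_m=\kappa_m\sum_{j=2}^J\eta_j\,\phi\Big(\frac{J}{h_m}(\hat M_j-\hat M_{j-1})\Big).$$

The fair coin $\eta_j$ decides whether the challenger is sampled before or after $B_j$. A single run of exploration thus takes part in $J$ randomized experiments.

If the series of Theorem 3 diverges, Lemma 1 lets us divide the sufficiently late active epochs into consecutive finite *rounds*, with $\sum w_m\ge r^2$ over round $r$.

> **Nested-Interval policy.** Begin with leader $1$. In round $r$, take the challenger $i\equiv r\pmod K$ and run the comparison in every epoch of the round, with fresh coins. At the end of the round, the challenger becomes leader if the sum of the scores $D_m$ is positive. Outside the comparisons, sample the leader.

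**Proposition 2.** *If the series of Theorem 3 diverges, then on every instance with shared noise the Nested-Interval policy almost surely satisfies*
$$\tilde R(n)\le32\,(\max_i\Delta_i)\,g(n)+O(1).$$

The proof is in Appendix B.

### 3.3 Lower Bounds for All Policies

For Theorems 2 and 3, take $\rho=g$ in the next statement.

**Proposition 3.** *Suppose the series in one of Theorems 1–3 converges. Then the corresponding class contains two instances $\nu_-$ and $\nu_+$ such that, for every policy and every $C\ge0$,*
$$\mathbb P_{\nu_-}\big(\tilde R(n)=Cg(n)+O(\rho(n))\big)>0\quad\Longrightarrow\quad\mathbb P_{\nu_+}\big(\tilde R(n)/n\to1\big)>0.$$

The proof is in Appendix C.

*Proof of Theorems 1–3.* Propositions 1 and 2 give sufficiency. For necessity, note that a $g$-good policy is $(g,g)$-good, and that a $(g,\rho)$-good policy has $\tilde R(n)=o(n)$ a.s. on every instance of the class. If the series converges, this contradicts Proposition 3. ∎

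## 4 Comparison between Classes

The table gives the exact range of $\alpha>0$ for which a $g$-good policy exists.

| Class | (L), $g=\sqrt n/(\ln n)^\alpha$ | (S), $g=n/(\ln n)^\alpha$ |
|---|---|---|
| Rested [4] | every $\alpha$ | every $\alpha$ |
| Restless, general | $\alpha\le1/2$ | $\alpha\le1/2$ |
| Restless, nonnegative | $\alpha\le1$ | $\alpha\le1$ |
| Restless, shared noise | $\alpha\le2$ | $\alpha\le1/2$ |

The proofs explain why shared noise helps. A run of exploration shifts the cumulative reward permanently. To conceal the shift, the noise must fluctuate on all of the roughly $J_m$ time scales between $g_m$ and $2^m$, and it can afford an amplitude of about $h_m/J_m$ on each. Each scale then reveals information of order $(g_mJ_m/h_m)^2$, for a total of $g_m^2J_m^3/h_m^2$. When a bandit has its own noise, the shift can be undone while that bandit is unobserved, and the logarithms disappear.

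Theorem 1 also shows how far the two remainder terms of [4] extend. Under (L), a bounded remainder is possible for $g=n/\ln n$ but not for $g=n/(\ln n)^{1+\epsilon}$. For $g=n^\gamma$ with $0<\gamma<1$, the remainder $\sqrt{g\ln\ln g}$ is possible exactly when $\gamma\ge2/3$. Under (S) alone, neither remainder is possible for any $g$. We have not determined the best remainder for shared noise.

## 5 Varying Assumptions: Variances and Randomization

**Bounded second moments restore every rate.** Suppose (S) holds and $\sup_{i,t}\mathbb E(Y^i_t)^2<\infty$. Choose epochs $m_1<m_2<\cdots$ with $2^{m_1}\ge K$ and $g(2^{m_{k+1}})\ge g(2^{m_k+1})+1$. Modify Block-Forcing so that each bandit gets one uniformly placed test sample in each chosen epoch, and let $\hat\mu_i$ be the plain average of its test rewards.

Given the reward process, these test rewards are independent and their means tend to $\mu_i$. Their conditional variances $v_k$ have bounded expectations, so $\sum v_k/k^2<\infty$ a.s. Hence $\hat\mu_i\to\mu_i$. Inequality (4) below holds with $\rho=1$, so Appendix A gives $\tilde R(n)=S_\Delta g(n)+O(1)$ for every $g$.

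**Deterministic policies fail even with bounded shared noise.** Let $g=o(h)$, and let $\zeta_t$ be independent fair signs. Suppose a deterministic policy has regret $O(g)$ a.s. when $Z_t=\zeta_t$ and the means are $(2,1,\dots,1)$. Let $\mathcal S$ be the set of times at which it samples bandit $2$, which is a function of $\zeta$.

Now raise $\mu_2$ to $3$ and take $Z_t=\zeta_t-2\cdot\mathbf 1\{t\in\mathcal S\}$. The partial sums of the noise change by $o(h)$, so this is again an instance. The observations are unchanged, and therefore $\tilde R(n)/n\to1$. This applies to both policies of [4] with deterministic tie-breaking.

## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 2002.
2. K. Bairaktari and K. G. Larsen. The binary tree mechanism is optimal for approximate differentially private continual counting. Preprint, 2026.
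3. T.-H. H. Chan, E. Shi and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.* 14, 2011.
4. W. Cowan and M. N. Katehakis. Minimal-exploration allocation policies: asymptotic, almost sure, arbitrarily slow growing regret. arXiv:1505.02865, 2015.
5. R. Durrett. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.
6. C. Dwork, M. Naor, T. Pitassi and G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
7. L. Fan and P. W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
8. T. Gafni and K. Cohen. Learning in restless multi-armed bandits via adaptive arm sequencing rules. arXiv:1906.08120, 2019.
9. S. Grünewälder and A. Khaleghi. Approximations of the restless bandit problem. *JMLR* 20, 2019.
10. Yu. M. Kabanov, R. Sh. Liptser and A. N. Shiryaev. On the question of absolute continuity and singularity of probability measures. *Mat. Sb.* 104, 1977.
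11. A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.
12. T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6, 1985.
13. H. Liu, K. Liu and Q. Zhao. Learning in a changing world: restless multi-armed bandit with unknown dynamics. arXiv:1011.4969, 2010.
14. H. Robbins. Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* 58, 1952.
15. S. Vakili, K. Liu and Q. Zhao. Deterministic sequencing of exploration and exploitation for multi-armed bandit problems. arXiv:1106.6104, 2011.
16. J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR* 22, 2021.

## Appendix A: Proof of Proposition 1

Condition on a reward path satisfying (S) and (1). Only the controller's seed remains random.

**The estimates converge.** For fixed $i$, the $\bar Y^i_m$ are independent over $m$. The mean of $\bar Y^i_m$ is the average of $Y^i_t$ over epoch $m$, which tends to $\mu_i$ by (S).

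By (1), every block average is within $2\Gamma h_m/\ell_m$ of $\mu_i$. There are $q_m/\ell_m$ independent windows, so in the setting of Theorem 1,
$$\operatorname{Var}\bar Y^i_m\le\frac{4\Gamma^2h_m^2}{q_m\ell_m}=O(1/y_m).$$
In the setting of Theorem 2, $\ell_m=1$ and $0\le Y^i_t\le\mu_i+2\Gamma h_m$ throughout the epoch. Hence
$$\operatorname{Var}\bar Y^i_m\le\frac{(\mu_i+2\Gamma h_m)\,\mathbb E\bar Y^i_m}{q_m}=O(1/y_m).$$

Let $\Sigma_m$ be the total weight of the tested epochs up to $m$. Lemma 1 gives $\Sigma_m\to\infty$. Comparison with a telescoping series gives $\sum y_m/\Sigma_m^2<\infty$, summing over tested epochs. Thus $\sum\operatorname{Var}(y_m\bar Y^i_m)/\Sigma_m^2<\infty$, and Kolmogorov's strong law yields $\hat\mu_i\to\mu_i$ a.s. After some finite time $n_0\ge1$, every sample of a suboptimal bandit is therefore a test sample or a forced sample.

**Counting test samples.** By (3), $g$ increases by at least $\ell_m$ over each window of epoch $m$. An interval $(u,n]$ meets at most two windows that it does not contain. So for each bandit,
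$$\#\{\text{test samples in }(u,n]\}\le g(n)-g(u)+2\rho(n).\tag{4}$$

**Upper bound.** Let $i\ne i^*$ and $n>n_0$. Let $u$ be the last time in $(n_0,n]$ at which $i$ was forced, or $u=n_0$ if there is none. In either case $T^i(u)\le g(u)+n_0$. By (4),
$$T^i(n)\le g(n)+2\rho(n)+n_0.$$

**Lower bound.** Let $u\le n$ be the last time with $\min_iT^i(u)\ge g(u)$, or $u=0$ if there is none. Every sample at times $u+2,\dots,n$ is a test sample or is forced. By (4), at least
$$n-u-1-K\big(g(n)-g(u)+2\rho(n)\big)$$
of them are forced. Any $K$ forced samples raise $\min_iT^i$ by at least one. Therefore
$$\min_iT^i(n)-g(n)\ge\frac{n-u}K-2\big(g(n)-g(u)\big)-2\rho(n)-g(0)-2.$$
By (2) with $c=1/(2K)$, the right side is at least $-2\rho(n)-O(1)$. ∎

## Appendix B: Proof of Proposition 2

With shared noise, all the $W^i$ equal one sequence $W$. Condition on a path satisfying (1).

**Lemma 2.** *Let $\delta=\mu_i-\mu_b\ne0$. The comparison of $b$ with $i$ in epoch $m$ satisfies*
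$$\operatorname{sgn}(\delta)\,\mathbb ED_m\ge\frac{|\delta|}4e^{-80\Gamma-2|\delta|}\,w_m,\qquad\mathbb ED_m^2\le(2+\delta^2)\,w_m.$$

*Proof.* We drop the subscript $m$ from $d,h,\kappa,w$ and $D$.

**Step 1: the observed maxima.** For $t\in A_0$, set
$$V(t)=W_t-W_{t_0}-(t-t_0)\,\frac{W_{t_0}-W_{2^m-1}}{2^{m-1}}.$$
This function does not depend on the coins, and $|V|\le4\Gamma h$. The sum in the definition of $\hat M_j$ equals $V(t)+\delta\,|A_J\cap[1,t]|$.

The interval $A_J\subseteq A_j$ lies entirely before $B_j$ if $\eta_j=1$, and entirely after it if $\eta_j=-1$. Writing $M_j=\max_{B_j}V$, we obtain
$$\hat M_j=M_j+\delta d\,\mathbf 1\{\eta_j=1\}.\tag{5}$$

**Step 2: the maxima have small total variation.** Let $\bar M_j=\max_{A_j}V$. This sequence is nonincreasing, so
$$\sum_{j=1}^J(\bar M_{j-1}-\bar M_j)\le8\Gamma h.$$
Given $A_{j-1}$, the interval $A_j$ is uniform among its four quarters, while $B_j$ is uniform among two of them. The maximum of $V$ on any quarter is at most $\bar M_{j-1}$. Hence $\bar M_{j-1}-M_j\ge0$ and
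$$\mathbb E(\bar M_{j-1}-M_j)\le2\,\mathbb E(\bar M_{j-1}-\bar M_j).$$
For $j\ge2$,
$$|M_j-M_{j-1}|\le(\bar M_{j-1}-M_j)+(\bar M_{j-2}-\bar M_{j-1})+(\bar M_{j-2}-M_{j-1}).$$
Taking expectations and summing gives
$$\sum_{j=2}^J\mathbb E|M_j-M_{j-1}|\le40\,\Gamma h.\tag{6}$$

**Step 3: each scale has drift of the correct sign.** Put $x_j=J(M_j-\hat M_{j-1})/h$. By (5), $x_j$ is determined by $c_1,\eta_1,\dots,c_{j-1},\eta_{j-1},c_j$. The $j$-th summand of $D/\kappa$ equals $\phi(x_j+\delta\kappa)$ if $\eta_j=1$, and $-\phi(x_j)$ if $\eta_j=-1$. Given those earlier coins, its mean is
$$\beta_j=\tfrac12\big(\phi(x_j+\delta\kappa)-\phi(x_j)\big).$$
Since $\phi'(x)=e^{-|x|}$ and $\kappa\le1$,
$$\tfrac12|\delta|\kappa\,e^{-|x_j|-|\delta|}\le\operatorname{sgn}(\delta)\,\beta_j\le\tfrac12|\delta|\kappa.\tag{7}$$
By (5), (6) and $J\ge2$,
$$\frac1{J-1}\sum_{j=2}^J\mathbb E|x_j|\le80\Gamma+|\delta|.$$
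Jensen's inequality and (7) now give
$$\operatorname{sgn}(\delta)\,\mathbb ED\ge\tfrac12|\delta|\kappa^2(J-1)\,e^{-80\Gamma-2|\delta|}.$$
Since $J-1\ge J/2$, this proves the first claim.

For the second claim, write $D/\kappa$ as $\sum_j\beta_j$ plus a martingale. The martingale has fewer than $J$ increments, each of variance at most $1$. By (7) and $w\le1$,
$$\mathbb ED^2\le2\kappa^2J+2\kappa^2\big(\tfrac12J|\delta|\kappa\big)^2=2w+\tfrac12\delta^2w^2\le(2+\delta^2)w.\qquad∎$$

*Proof of Proposition 2.* Given the history before round $r$, the scores in that round are independent. Their weights $w_m$ total at least $r^2$. Suppose the leader and challenger have different means. By Lemma 2 and Chebyshev's inequality, the worse of the two is selected with probability at most $C'/r^2$, where $C'$ depends only on $\Gamma$ and the means.

By the Borel–Cantelli lemma, this happens only finitely often. Within $K$ further rounds $i^*$ is the leader, and it is never replaced.

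From then on, suboptimal bandits are sampled only in active epochs, at most $d_m\le g_m$ times in epoch $m$. By (3), $g_m\le16(g_{m+1}-g_m)$ for active $m$. Hence
$$\sum_{m\text{ active},\ 2^m\le n}g_m\le16\,g(2n)\le32\,g(n).\qquad∎$$

## Appendix C: Proof of Proposition 3

Since $\sum y_m<\infty$, we can choose $\epsilon_m\downarrow0$ with $\sum y_m/\epsilon_m^2<\infty$. For $\theta=\pm1$, the instance $\nu_\pm$ will have means
$$\mu_1=2,\qquad\mu_2=2+\theta,\qquad\mu_i=1\quad(i>2).$$
Let $\zeta_t$ be independent fair signs. Every construction below has $W^i_n=\sum_{t\le n}\zeta_t+o(h(n))$ a.s. It therefore satisfies the chosen hypothesis, with $\sigma_i=1$ in case (L).

Let $E$ be the set of action sequences satisfying
$$n-T^1(n)=Cg(n)+O(\rho(n)).$$
Under $\nu_-$ the left side is $\tilde R(n)$. Under $\nu_+$ every sequence in $E$ has $\tilde R(n)/n\to1$. So it suffices to prove that $\mathbb P_-(E)>0$ implies $\mathbb P_+(E)>0$.

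For every sequence in $E$ there is a $\Lambda\ge1$ with
$$T^2(t)\le\Lambda g_m\qquad\text{for all }m\text{ and }t<2^{m+1}.\tag{8}$$

### C.1 A change of measure

Let $f(x)=\cos^2(\pi x/2)\mathbf 1\{|x|\le1\}$, let $\gamma$ be the standard normal density, and put $f_t=(1-2^{-t})f+2^{-t}\gamma$. We have $\|(\sqrt f)'\|_2^2=\pi^2/4$ and $\|(\sqrt\gamma)'\|_2^2=1/4$. Squared Hellinger distance is jointly convex, so
$$\int\big(\sqrt{f_t(x-u)}-\sqrt{f_t(x)}\big)^2dx\le3u^2.\tag{9}$$

Suppose we are given amplitudes $a_t>0$ and parents $p(t)\in\{0,\dots,t-1\}$. Let the $\xi_t$ be independent of each other and of $\zeta$, with $\xi_t/a_t$ of density $f_t$. Almost surely $|\xi_t|\le a_t$ for all large $t$. Define
$$U_0=0,\qquad U_t=U_{p(t)}+\xi_t.$$

We use this noise in two ways. Each comes with a process $s(t)$ determined by the actions, with $s(0)=0$.

- **Shared version.** Every bandit has $Y^i_t=\mu_i+\zeta_t+U_t-U_{t-1}$. Set $s(t)=T^2(t)$.
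- **Private version.** Bandit $2$ has this reward, and the others have $Y^i_t=\mu_i+\zeta_t$. Set $s(t)=s(t-1)+1$ if $\pi(t)=2$, and $s(t)=(s(t-1)-1)^+$ otherwise.

In both versions, put $k_t=s(t)-s(p(t))$.

**Lemma 3.** *If $\sum_tk_t^2/a_t^2<\infty$ on $E$ and $\mathbb P_-(E)>0$, then $\mathbb P_+(E)>0$.*

*Proof.* Put $X_t=\xi_t+\theta k_t$ and $G_t=U_t+\theta s(t)$. Then $G_t=G_{p(t)}+X_t$, so $G_t$ is determined by $X_1,\dots,X_t$.

If $\pi(t)=2$, the reward at time $t$ is $2+\zeta_t+G_t-G_{t-1}$. If $\pi(t)=i\ne2$, it is $\mu_i+\zeta_t+G_t-G_{t-1}$ in the shared version and $\mu_i+\zeta_t$ in the private version. By induction, $\pi(t)$ and $k_t$ are functions of the seed, $\zeta$ and $X_1,\dots,X_{t-1}$. These functions do not depend on $\theta$.

Regard $\mathbb P_\pm$ as laws of the seed, $\zeta$ and $X$. Let $\mathcal F_t$ be generated by the seed, all of $\zeta$, and $X_1,\dots,X_t$. Given $\mathcal F_{t-1}$, the variable $X_t$ has the strictly positive density $a_t^{-1}f_t((x-\theta k_t)/a_t)$.

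Write the ratio of the two conditional densities at $X_t$ as $(1+e_t)^2$, with $e_t>-1$. The density of $\mathbb P_+$ with respect to $\mathbb P_-$ on $\mathcal F_n$ is then $L_n=\prod_{t\le n}(1+e_t)^2$. By (9),
$$H_t:=\mathbb E_-[e_t^2\mid\mathcal F_{t-1}]\le12\,k_t^2/a_t^2.$$
Since $(1+e_t)^2$ has conditional mean $1$, we also have $\mathbb E_-[e_t\mid\mathcal F_{t-1}]=-H_t/2$ and $H_t\le2$.

We use three standard facts [5, Chapter 4]:

- A series of nonnegative adapted terms converges a.s. where the conditional means are summable.
- A square-integrable martingale converges a.s. where its conditional variances are summable.
- The limit $L_\infty$ exists $\mathbb P_-$-a.s., and $\mathbb P_+(E)\ge\mathbb E_-[L_\infty\mathbf 1_E]$.

On $E$ we have $\sum H_t<\infty$. By the first two facts, $\sum e_t^2$ and $\sum e_t$ converge $\mathbb P_-$-a.s. on $E$. Hence $L_\infty>0$ there, and the third fact completes the proof. ∎

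Below, $2^{v(t)}$ is the largest power of two dividing $t$. We use two properties of the map $t\mapsto t-2^{v(t)}$.

1. Iterating it from a time in epoch $m$ stays in epoch $m$ until it reaches $0$, and $v$ increases strictly along the way.
2. For fixed $v$, the intervals $(t-2^v,t]$ with $v(t)=v$ are disjoint.

### C.2 Shared noise (Theorem 3)

Use the shared version. For $t$ in epoch $m$ with $v(t)=v$, set
$$p(t)=t-2^v,\qquad a_t=\epsilon_m\frac{h_m}{J_m}\lambda_v^{1/4},\qquad\text{where }\lambda_v=\min(1,2^v/g_m).$$
At most $2J_m+4$ values of $v\le m$ have $\lambda_v=1$, and the remaining $\lambda_v$ form a geometric sequence. Thus
$$\sum_{v=0}^m\lambda_v^{1/2}\le\sum_{v=0}^m\lambda_v^{1/4}=O(J_m).\tag{10}$$
By property 1 and (10), almost surely $|U_n|=O(\epsilon_mh_m)=o(h(n))$ for $n$ in epoch $m$. So $\nu_-$ and $\nu_+$ are instances with shared noise.

On $E$, (8) gives $0\le k_t\le\min(2^v,\Lambda g_m)$. By property 2, the $k_t$ in epoch $m$ with $v(t)=v$ sum to at most $\Lambda g_m$. Their squares therefore sum to at most $\Lambda^2g_m^2\lambda_v$. By (10),
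$$\sum_{t\in\text{epoch }m}\frac{k_t^2}{a_t^2}\le\frac{\Lambda^2g_m^2J_m^2}{\epsilon_m^2h_m^2}\sum_{v=0}^m\lambda_v^{1/2}=O(y_m/\epsilon_m^2).$$
This is summable in $m$, so Lemma 3 applies.

### C.3 General rewards (Theorem 1)

Use the private version. Let $t$ lie in epoch $m$, with $v(t)=v$. Call $t$ a *root* if $2^v\ge\rho_m$. Set $p(t)=0$ for roots and $p(t)=t-2^v$ otherwise, and put
$$a_t=\epsilon_mh_m\min(1,2^v/\rho_m)^{1/4}.$$
A chain of parents contains at most one root. By property 1, its other amplitudes are bounded by a geometric series. So again $|U_n|=O(\epsilon_mh_m)$ a.s.

We first bound $s$ on $E$. If $u\le t$ is the last zero of $s$, then
$$s(t)=2\big(T^2(t)-T^2(u)\big)-(t-u).$$
By the definition of $E$ and (2),
$$T^2(t)-T^2(u)\le C\big(g(t)-g(u)\big)+O(\rho(t))\le\tfrac12(t-u)+O(\rho(t)).$$
After enlarging $\Lambda$, we may therefore assume $s(t)\le\Lambda\rho_m$ for all $t<2^{m+1}$.

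Call $t$ *busy* if $s(t)\ne s(t-1)$. Downward steps cannot outnumber upward ones, so by (8) there are at most $2\Lambda g_m$ busy times before $2^{m+1}$. Every time with $s(t)>0$ is busy.

*Non-roots.* Here $|k_t|\le2^v$. By property 2, the $|k_t|$ in epoch $m$ with $v(t)=v$ sum to at most $2\Lambda g_m$. The contribution of non-roots to $\sum k_t^2/a_t^2$ in this epoch is at most
$$\frac{2\Lambda g_m}{\epsilon_m^2h_m^2}\sum_{v:\,2^v<\rho_m}(2^v\rho_m)^{1/2}=O(y_m/\epsilon_m^2).$$

*Roots.* Here $k_t=s(t)$. Since $s$ changes by at most one per step, it is positive throughout $(t-s(t),t]$. So $(t-\rho_m,t]$ contains at least $\min(s(t),\rho_m)\ge s(t)/\Lambda$ busy times. These intervals are disjoint for distinct roots of epoch $m$. Summing over those roots,
$$\sum s(t)\le2\Lambda^2g_m,\qquad\text{and hence}\qquad\sum s(t)^2\le2\Lambda^3g_m\rho_m.$$
The roots thus also contribute $O(y_m/\epsilon_m^2)$, and Lemma 3 applies.

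### C.4 Nonnegative rewards (Theorem 2)

Let $\nu_-$ be the i.i.d. instance $Y^i_t=\mu_i+\zeta_t\ge0$. We obtain $\nu_+$ by adding bonuses to the rewards of bandit $2$.

Since $y_m/\epsilon_m\to0$, we have $\epsilon_mh_m\to\infty$. Choose powers of two $N_m\le2^m$ with $\epsilon_mh_m/2\le N_m\le\epsilon_mh_m$ for large $m$. Cut epoch $m$ into blocks of length $N_m$. Independently in each block, add a bonus $2N_m$ at one uniformly random time. Finally, independently for each $m$, cancel all bonuses of epoch $m$ with probability $2^{-m-1}$.

Almost surely only finitely many epochs are cancelled. The total bonus up to a time $n$ in epoch $m$ is then $2n+O(N_m)=2n+o(h(n))$. So $\nu_+$ is a nonnegative instance with $\mu_2=3$.

Fix a seed and a path of $\zeta$ for which the actions under $\nu_-$ lie in $E$. Let $\mathcal S$ be the set of times at which they sample bandit $2$. The probability that some bonus of epoch $m$ falls in $\mathcal S$ is less than $1$, because the epoch may be cancelled. By (8) it is also at most $\Lambda g_m/N_m=O(y_m/\epsilon_m)$, which is summable.

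The epochs are independent, so with positive probability no bonus falls in $\mathcal S$. On that event the policy sees the same rewards under $\nu_+$ as under $\nu_-$, and takes the same actions. Integrating over the seed and $\zeta$ gives $\mathbb P_+(E)>0$. ∎
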